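\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Observability of a damped Stokes-Lam\'e system]{Observability and a characterization of the ball for a damped Stokes-Lam\'e system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the linear Stokes-Lam\'e system for a smooth connected body immersed in a connected fluid region, in dimension two or three, with a dissipative interface and a positive zeroth order term in the elastic equation. We prove that the body can vibrate in a fluid at rest, for longer than an explicit time, if and only if it is a ball. Without the dissipation this statement would imply Schiffer's conjecture, and is false. We also determine all finite energy solutions whose fluid velocity vanishes for that long on the interface alone. It follows that, for dissipation coefficients outside a bounded countable set, the system is approximately controllable in large time by an interface force precisely when the body is not a ball. A three-dimensional example shows that the exceptional set cannot be dropped. For bodies other than balls we further obtain an infinite horizon observability inequality with a finite loss of derivatives.
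\end{abstract}

\maketitle

\section{Introduction}
We deal with a system of partial differential equations (PDE) for the small vibrations of an elastic body in a viscous incompressible fluid, namely \eqref{e:fsi} below. The interface $\Gamma_s$ is fixed and carries a dissipation of strength $a_2>0$, which makes the dynamics exponentially stable \cite{at-damped}. For this fluid-structure interaction (FSI), Bucci \cite{bucci} estimated the trace $u|_{\Gamma_s}$ of the fluid velocity in terms of the initial state. She deduced that the quadratic optimal control problem with an interface force is solvable by Riccati equations.

Our question goes in the opposite direction: \emph{does the fluid velocity, or just its trace, determine the initial state?} For the trace, this is the same as asking whether the interface force can steer the system close to any target.

The obstacle is incompressibility. The fluid balances any uniform normal stress by its pressure, without moving. Hence $u$ carries no direct information on one scalar function of time, the mean normal stress of the body, and a whole vibration might hide behind that function. We show that this happens for balls and for no other shape. The reason is geometric. In such a vibration the dissipation makes the boundary move with a uniform normal velocity, and this motion generates shear waves wherever the mean curvature varies. But the rotation of the elastic velocity field vanishes on the interface, so these waves cannot lose energy. Thus the mean curvature is constant, and Alexandrov's soap bubble theorem applies.

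When only the trace of $u$ is observed there is exactly one more obstruction: a mode of the fluid may resonate with an overdamped mode of the body.

\subsection{Some bibliographical comments}
The regularity of $u|_{\Gamma_s}$ for $a_2=0$ was studied by Bucci and Lasiecka \cite{bl}. The Riccati theory to which \cite{bucci} is geared is due to Acquistapace, Bucci and Lasiecka \cite{abl}; see also \cite{ab}. That theory needs no controllability or observability.

The closest earlier results concern the undamped case $a_2=0$. There, vibrations in a fluid at rest are known as \emph{pressure waves}. Avalos and Triggiani \cite{at-wp} identified the corresponding overdetermined eigenvalue problem as an obstruction to strong stability. Disser and Luckas \cite{dl} showed that pressure waves govern the long-time behaviour of small solutions of a nonlinear model, and the link with Schiffer's conjecture is the subject of Disser's paper \cite{disser}. That conjecture has now been disproved, by Colbrook and Stepaniants \cite{cs} in the plane; for convex counterexamples, including three-dimensional ones, see Guo \cite{guo}. So for $a_2=0$ pressure waves do not characterize the ball. To our knowledge the question has not been considered for $a_2>0$.

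For a different model, in which the structure is a thin wall, Lions and Zuazua \cite{lz} found that the ball is a counterexample to approximate controllability. Osses and Puel \cite{op} gave a positive result for planar domains with a right-angled corner.

Several of our tools are borrowed. Lemma~\ref{l:obs} is the classical multiplier and compactness argument \cite{lions}. Isolating one frequency by a convolution in time is a device from the theory of mean periodic functions; \emph{cf.}~\cite{bg}. The example is built with standard domain perturbation \cite{henry} and free boundary regularity \cite{kn}.

\subsection{The PDE problem. Main results}
The following assumptions hold throughout. The sets $\Omega$ and $\Omega_s$ are bounded $C^\infty$ domains in $\mathbb R^d$, $d=2,3$, with $\overline\Omega_s\subset\Omega$. Both the solid region $\Omega_s$ and the fluid region $\Omega_f=\Omega\setminus\overline\Omega_s$ are connected, so that $\Gamma_s=\partial\Omega_s$ is connected too. We put $\Gamma_f=\partial\Omega$ and let $\nu$ be the unit normal pointing out of $\Omega_f$. The strain and stress tensors are
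\[
\epsilon(w)=\tfrac12(\nabla w+\nabla w^T),\qquad
\sigma(w)=\lambda(\dv w)I+2\mu\epsilon(w),\qquad \lambda\ge0,\ \mu>0 .
\]
Given $a_1,a_2>0$, the system is
\begin{equation}\label{e:fsi}
\begin{cases}
u_t-\dv\epsilon(u)+\nabla p=0,\quad \dv u=0 & \text{in } (0,T)\times\Omega_f\\
w_{tt}-\dv\sigma(w)+a_1w=0 & \text{in } (0,T)\times\Omega_s\\
u=0 & \text{on } (0,T)\times\Gamma_f\\
\epsilon(u)\nu=\sigma(w)\nu+p\nu+g & \text{on } (0,T)\times\Gamma_s\\
w_t-a_2\,\sigma(w)\nu=u & \text{on } (0,T)\times\Gamma_s\\
(u,w,w_t)(0)=y_0 .
\end{cases}
\end{equation}
The control $g$ is zero unless stated otherwise. Function spaces are complex. We write $(\cdot,\cdot)_f$, $(\cdot,\cdot)_s$, $\langle\cdot,\cdot\rangle$ for the $L^2$ products on $\Omega_f$, $\Omega_s$, $\Gamma_s$, and $|\cdot|_D$ for the norm of $L^2(D)$. Set
\begin{gather*}
\cH=\{u\in L^2(\Omega_f)\colon \dv u=0,\ u\cdot\nu|_{\Gamma_f}=0\},\\
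V=\{u\in H^1(\Omega_f)\colon \dv u=0,\ u|_{\Gamma_f}=0\},\\
b(w,\psi)=(\sigma(w),\epsilon(\psi))_s+a_1(w,\psi)_s .
\end{gather*}
The energy space is $Y=\cH\times H^1(\Omega_s)\times L^2(\Omega_s)$, with
\[
\|(u,w,z)\|^2=|u|^2_{\Omega_f}+b(w,w)+|z|^2_{\Omega_s}.
\]
The free solution is $y(t)=(u,w,w_t)(t)=e^{t\cA}y_0$, where $\cA$ is recalled in Section~\ref{ss:prelim}.

Two subspaces of $Y$ enter the answer.
\begin{itemize}
\item If $\Omega_s$ is a ball with centre $x_0$, then $Y_r$ is the space of the states $(0,w,z)$ in which $w$ and $z$ are radial fields, i.e. of the form $h(|x-x_0|)(x-x_0)$. If $\Omega_s$ is not a ball, $Y_r=\{0\}$.
\item A \emph{resonant mode} is an eigenvector of $\cA$ whose fluid component is nonzero but vanishes on $\Gamma_s$. The closed linear span of these modes is denoted by $\cM$.
\end{itemize}
With all the other data fixed, let $\cE=\{a_2>0\colon \cM\ne\{0\}\}$. Finally, let $\rho$ be the radius of the smallest ball containing $\Omega_s$, and $\tau=2\rho/\sqrt\mu$.

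\begin{theorem}\label{t:main}
Let $T>2\tau$ and $y_0\in Y$.

\smallskip\noindent
{\bf i)} One has $u=0$ in $(0,T)\times\Omega_f$ if and only if $y_0\in Y_r$. In particular, a nontrivial solution with the fluid at rest exists if and only if $\Omega_s$ is a ball.

\smallskip\noindent
{\bf ii)} One has $u=0$ on $(0,T)\times\Gamma_s$ if and only if $y_0\in Y_r+\cM$.

\smallskip\noindent
{\bf iii)} The set $\cE$ is at most countable. It is contained in $(0,a_*]$, where $a_*$ depends only on $\Omega_s,\lambda,\mu,a_1$.

\smallskip\noindent
{\bf iv)} For $d=3$ and any $\lambda,\mu,a_1$ as above, there are domains $\Omega$ and $\Omega_s$ such that $\Omega_s$ is not a ball and $\cE\neq\emptyset$.
\end{theorem}

On the half-line the first assertion has a quantitative form.

\begin{theorem}\label{t:quant}
If $\Omega_s$ is not a ball, there are $N\in\mathbb N$ and $C>0$ such that
\begin{equation}\label{e:quant}
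\|\cA^{-N}y_0\|^2\le C\int_0^\infty|u(t)|^2_{\Omega_f}\,dt\qquad\forall y_0\in Y .
\end{equation}
\end{theorem}

\begin{remarks}
(a) The threshold $2\tau$ does not depend on $a_2$. Some threshold is needed because elastic waves travel at finite speed. We do not claim that $2\tau$, or our value of $N$, is optimal.

(b) Assertion i) fails for $a_2=0$. Suppose that $\Delta\chi+k\chi=0$ in $\Omega_s$, $k>0$, with $\chi=1$ and $\nabla\chi=0$ on $\Gamma_s$. By \cite{cs,guo} this is possible in domains other than balls. Then $\nabla^2\chi=-k\,\nu\otimes\nu$ on $\Gamma_s$. With $\omega^2=(\lambda+2\mu)k+a_1$, a solution is therefore
\[
u=0,\qquad w=\cos(\omega t)\nabla\chi,\qquad p=(\lambda+2\mu)k\cos(\omega t).
\]
\end{remarks}

\subsection{Outline of the paper}
Section~\ref{s:proofs} contains the proofs. The geometry enters in Proposition~\ref{p:curv} and the dissipation in Proposition~\ref{p:key}. Section~\ref{s:control} draws the consequences for controllability and for the optimal cost.

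\section{Uniqueness and observability results}\label{s:proofs}

\subsection{Preliminaries: semigroup formulation, radial states}\label{ss:prelim}
Let $n=-\nu$ be the outer normal of the solid. Denote by $\Pi$ the orthogonal projection of $L^2(\Gamma_s)$ onto the orthogonal complement of the single field $n$. By the divergence theorem,
\begin{equation}\label{e:flux}
\langle\varphi,n\rangle=0\qquad\forall\varphi\in V .
\end{equation}
We write $f=\sigma(w)\nu=(w_t-u)/a_2$ for the interface stress.

In variational form, $(u,w,z)\in\cD(\cA)$ and $\cA(u,w,z)=(u_1,z,z_1)\in Y$ mean that $u\in V$, $z\in H^1(\Omega_s)$ and
\begin{equation}\label{e:weak}
(u_1,\varphi)_f+(z_1,\psi)_s+(\epsilon(u),\epsilon(\varphi))_f+b(w,\psi)
+a_2^{-1}\langle z-u,\psi-\varphi\rangle=0
\end{equation}
for all $\varphi\in V$ and $\psi\in H^1(\Omega_s)$. By the Lax-Milgram lemma, $\cA$ is invertible and generates a contraction semigroup; \emph{cf.}~\cite[Proposition~2.2]{bucci}. The forms in \eqref{e:weak} are symmetric, whence
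\begin{equation}\label{e:adjoint}
\cA^*=J\cA J,\qquad J(u,w,z):=(u,-w,z).
\end{equation}
For $g\in L^2(0,T;L^2(\Gamma_s))$ the energy identity reads
\begin{equation}\label{e:energy}
\|y(t)\|^2+2\int_0^t\big(|\epsilon(u)|^2_{\Omega_f}+a_2|f|^2_{\Gamma_s}\big)\,ds
=\|y_0\|^2+2\operatorname{Re}\int_0^t\langle g,u\rangle\,ds .
\end{equation}
By Korn's inequality, $u\in L^2(0,T;V)$ thus depends continuously on $(y_0,g)$, uniformly in $T$.

We also have the continuous inclusions
\begin{equation}\label{e:reg}
\cD(\cA^m)\subset H^{m+1}(\Omega_f)\times H^{m+1}(\Omega_s)\times H^m(\Omega_s),\qquad m\ge1 .
\end{equation}
Indeed, let $y=(u,w,z)\in\cD(\cA^m)$. The definition of $\cA$ if $m=1$, or the inductive hypothesis applied to $y$ and $\cA y$, gives $u,z\in H^m$ and $u_1,z_1\in H^{m-1}$. Hence $f=(z-u)/a_2\in H^{m-1/2}(\Gamma_s)$. Elliptic regularity, used separately for the Stokes and the Lam\'e problem with traction $f$, yields $u,w\in H^{m+1}$. In particular $\cA^{-1}$ is compact, and data in $\cD(\cA^\infty)$ produce solutions which are smooth up to the boundary.

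\begin{lemma}\label{l:ball}
The spaces $Y_r$ and $Y_r^\perp$ are invariant under $e^{t\cA}$. If $\Omega_s$ is a ball and $(u,w,z)\in\cD(\cA)\cap Y_r^\perp$, then $\langle z,n\rangle=0$.
\end{lemma}

\begin{proof}
We may assume that $\Omega_s$ is a ball centred at $0$. Let $w^\sharp(x)$ be the average of $R^{-1}w(Rx)$ over $R\in O(d)$. This operation is symmetric with respect to $(\cdot,\cdot)_s$, $b$ and $\langle\cdot,\cdot\rangle$, and on $\Gamma_s$ it coincides with $I-\Pi$. The orthogonal projection onto $Y_r$ is $Q(u,w,z)=(0,w^\sharp,z^\sharp)$, which gives the second claim. Testing \eqref{e:weak} with $(0,\psi^\sharp)$ and using \eqref{e:flux}, we find
\[
(z_1^\sharp,\psi)_s+b(w^\sharp,\psi)+a_2^{-1}\langle z^\sharp,\psi-\varphi\rangle=0
\]
for all $\varphi,\psi$. Thus $Q\cA\subset\cA Q$, and the first claim follows.
\end{proof}

\subsection{Boundary values of the rotation}
Put
\[
L_0=\mu\Delta-a_1,\qquad L_1=\dv\sigma(\cdot)-a_1=L_0+(\lambda+\mu)\nabla\dv ,
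\]
with $L_0$ acting componentwise. Let $\nabla_\Gamma$ be the tangential gradient on $\Gamma_s$. The matrix $S=\nabla_\Gamma n$ is symmetric, $Sn=0$, and $\kappa=\operatorname{tr}S$ is the mean curvature. Define
\[
G=2\,(n\otimes\nabla_\Gamma\kappa-\nabla_\Gamma\kappa\otimes n).
\]
Alexandrov's theorem \cite{alex} states that a compact connected embedded smooth hypersurface of $\mathbb R^d$ with constant mean curvature is a sphere. Since $Gn=-2\nabla_\Gamma\kappa$,
\begin{equation}\label{e:alex}
G \text{ vanishes identically only if } \Omega_s \text{ is a ball.}
\end{equation}

\begin{proposition}\label{p:curv}
Let $\xi$ be a smooth solution of $\xi_{tt}=L_1\xi$ in $(0,T)\times\overline\Omega_s$. On $\Gamma_s$ write
\[
\xi=\alpha(t)n+r,\qquad \sigma(\xi)n=\beta(t)n+q,\qquad r=\Pi\xi,\quad q=\Pi(\sigma(\xi)n).
\]
Then the matrix $Z_{ij}=\partial_j\xi_i-\partial_i\xi_j$ solves $Z_{tt}=L_0Z$, and
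\begin{equation}\label{e:curv}
Z\equiv0,\qquad \partial_nZ\equiv\alpha(t)\,G\qquad\text{on }\Gamma_s .
\end{equation}
Here $\equiv$ denotes equality up to a linear differential expression in $(r,q)$ on $(0,T)\times\Gamma_s$, whose coefficients are smooth and independent of $t$ and $\xi$.
\end{proposition}

\begin{proof}
The equation for $Z$ holds because gradients have no rotation. On $\Gamma_s$ we have $\nabla\xi=\nabla_\Gamma\xi+\partial_n\xi\otimes n$, so that
\begin{equation}\label{e:traction}
\sigma(\xi)n=\big[\mu I+(\lambda+\mu)\,n\otimes n\big]\partial_n\xi
+\lambda(\operatorname{tr}\nabla_\Gamma\xi)\,n+\mu(\nabla_\Gamma\xi)^Tn .
\end{equation}
The matrix in brackets is invertible. As $\nabla_\Gamma\xi\equiv\alpha S$, we obtain
\[
\nabla\xi\equiv\alpha S+\frac{\beta-\lambda\alpha\kappa}{\lambda+2\mu}\,n\otimes n .
\]
The right-hand side is symmetric, hence $Z\equiv0$. Taking its trace gives
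\begin{equation}\label{e:div}
(\lambda+2\mu)\dv\xi\equiv\beta(t)+2\mu\,\alpha(t)\,\kappa .
\end{equation}

Let $M=\partial_nZ$, and sum over repeated indices. The relation $\equiv$ may be differentiated tangentially, so $\partial_kZ_{ij}\equiv n_kM_{ij}$. Rewrite the equation for $\xi$ as
\[
\partial_t^2\xi_i+a_1\xi_i=\mu\,\partial_jZ_{ij}+(\lambda+2\mu)\,\partial_i\dv\xi ,
\]
and take its tangential part on $\Gamma_s$. That of the left-hand side is $\equiv0$. The vector $Mn$ is tangential because $M$ is skew. Therefore \eqref{e:div} gives
\[
Mn\equiv-2\alpha\nabla_\Gamma\kappa .
\]
Finally, multiply the identity $\partial_kZ_{ij}+\partial_iZ_{jk}+\partial_jZ_{ki}=0$ by $n_k$. This yields
$M\equiv Mn\otimes n-n\otimes Mn\equiv\alpha G$.
\end{proof}

\subsection{Waves with exponentially decaying boundary data}
Let $0<\Lambda_1<\Lambda_2<\cdots$ be the distinct eigenvalues of
\begin{equation}\label{e:stokes}
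-\dv\epsilon(v)+\nabla\pi=\Lambda v,\quad \dv v=0\ \text{ in }\Omega_f,\qquad v=0\ \text{ on }\partial\Omega_f .
\end{equation}
They satisfy $\Lambda_k\ge ck^{2/d}$. Fix a set $K\subset\mathbb N$, possibly empty. We write $F\in\cS$ if, on the subinterval of $(0,\infty)$ under consideration,
\[
F(t)=\sum_{k\in K}e^{-\Lambda_kt}F_k .
\]
Here the $F_k$ are numbers or smooth functions (on $\Gamma_s$, $\overline\Omega_s$ or $\overline\Omega_f$), and for each $m$ their $C^m$ norms grow at most polynomially in $\Lambda_k$.

The class $\cS$ is preserved by traces and by differential operators with smooth coefficients independent of $t$. It is also preserved by integrating $F(t+s)$ against an $L^2$ function of $s\in(0,\ell)$, or of $(s,x)\in(0,\ell)\times\Gamma_s$. Its elements extend analytically to all $t>0$ and tend to $0$ at infinity. Consequently the coefficients $F_k$ are unique, and
\begin{equation}\label{e:indep}
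\omega\in\mathbb R,\quad e^{i\omega t}W\in\cS\ \text{ on some interval}\quad\Longrightarrow\quad W=0 .
\end{equation}

In the next two lemmas $L$ is either $L_0$ or $L_1$. A \emph{free wave} is a smooth solution of $\xi_{tt}=L\xi$ with $\xi|_{\Gamma_s}=0$. Let $\Phi$ be a Dirichlet eigenfunction, $-L\Phi=\omega^2\Phi$, where $\omega\ne0$ is real and of either sign. Every free wave satisfies
\[
(\xi_t(t)+i\omega\xi(t),\Phi)_s=c\,e^{i\omega t}
\]
for a constant $c=c(\xi,\Phi,\omega)$. If all these constants vanish, then $\xi=0$.

\begin{lemma}\label{l:obs}
Given $\ell>\tau$, $\Phi$ and $\omega$, there is $\Psi\in L^2((0,\ell)\times\Gamma_s)$ such that every free wave defined on $[t,t+\ell]$ satisfies
\begin{equation}\label{e:bio}
c(\xi,\Phi,\omega)\,e^{i\omega t}=\int_0^\ell\langle\partial_n\xi(t+s),\Psi(s)\rangle\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Let $E=|\xi_t|^2_{\Omega_s}-(L\xi,\xi)_s$ be the conserved energy. By the Riesz theorem and translation in time, it is enough to show that
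\begin{equation}\label{e:obs}
E\le C\int_0^\ell|\partial_n\xi|^2_{\Gamma_s}\,dt .
\end{equation}
Assume $\Omega_s\subset\{|x|<\rho\}$ and write $L=L_0+\mu'\nabla\dv$, with $\mu'=0$ or $\mu'=\lambda+\mu$. The multiplier $X=2(x\cdot\nabla)\xi+(d-1)\xi$ gives
\[
\ell E+\operatorname{Re}(\xi_t,X)_s\Big|_0^\ell
=\int_0^\ell\!\!\int_{\Gamma_s}(x\cdot n)\big(\mu|\partial_n\xi|^2+\mu'|\partial_n\xi\cdot n|^2\big)
+2a_1\int_0^\ell|\xi|^2_{\Omega_s}.
\]
An integration by parts shows that $|X|_{\Omega_s}\le2\rho|\nabla\xi|_{\Omega_s}$. Hence $|(\xi_t,X)_s|\le\tau E/2$, and
\[
(\ell-\tau)E\le C\int_0^\ell|\partial_n\xi|_{\Gamma_s}^2\,dt+2a_1\int_0^\ell|\xi|^2_{\Omega_s}\,dt .
\]

If \eqref{e:obs} failed, there would be free waves with $E=1$ whose normal derivatives tend to zero in $L^2$. By compactness and the last inequality, a subsequence has a nonzero weak limit $\xi$, which is a finite energy solution. Extended by zero, $\xi$ solves $\xi_{tt}=L\xi$ in $(0,\ell)\times\mathbb R^d$.

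The components of $\xi$ (if $L=L_0$), or its divergence and rotation (if $L=L_1$), solve scalar Klein-Gordon equations with speed at least $\sqrt\mu$, and vanish for $|x|>\rho$. Since $\sqrt\mu\,\ell/2>\rho$, the Holmgren-John theorem shows that they vanish for $t$ near $\ell/2$. A compactly supported field with no divergence and no rotation is zero. So in both cases $\xi=0$ near $t=\ell/2$, and then for all $t$. This is a contradiction.
\end{proof}

\begin{lemma}\label{l:series}
Let $\xi$ be a smooth solution of $\xi_{tt}=L\xi$ in $(0,T')\times\overline\Omega_s$ with $\xi|_{\Gamma_s}\in\cS$.

\noindent
(a) There is a free wave $\xi^0$ such that $\xi-\xi^0\in\cS$.

\noindent
(b) If moreover $T'>\tau$ and $\partial_n\xi|_{\Gamma_s}\in\cS$, then $\xi\in\cS$.
\end{lemma}

\begin{proof}
Let $F_k$ be the coefficients of $\xi|_{\Gamma_s}$, and solve the coercive problems $(\Lambda_k^2-L)\xi_k=0$, $\xi_k|_{\Gamma_s}=F_k$. The energy estimate and elliptic regularity bound each $C^m$ norm of $\xi_k$ polynomially in $\Lambda_k$. Then $\xi^0=\xi-\sum e^{-\Lambda_kt}\xi_k$ proves (a).

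In case (b) we have $\partial_n\xi^0\in\cS$. Apply \eqref{e:bio} to $\xi^0$, with $\tau<\ell<T'$. By \eqref{e:indep} all the constants $c(\xi^0,\Phi,\omega)$ vanish, so $\xi^0=0$.
\end{proof}

The next result recovers the component of the boundary data that the pressure conceals.

\begin{proposition}\label{p:key}
Let $T>2\tau$, and let $\xi\in C^\infty([0,T]\times\overline\Omega_s)$ satisfy
\begin{equation}\label{e:damped}
\xi_{tt}=L_1\xi\ \text{ in }\Omega_s,\qquad \xi_t+a_2\,\sigma(\xi)n=0\ \text{ on }\Gamma_s .
\end{equation}
Suppose that $\xi|_{\Gamma_s}=\alpha(t)n+r$ with $r=\Pi\xi\in\cS$. If $\Omega_s$ is not a ball, or if $\alpha=0$, then $\xi\in\cS$ on $(0,T)$.
\end{proposition}

\begin{proof}
By \eqref{e:traction} and the boundary condition, the trace of a solution of \eqref{e:damped} determines its normal derivative through a differential operator. Lemma~\ref{l:series}(b) then implies the following.
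\begin{itemize}
\item[$(*)$] A smooth solution of \eqref{e:damped} on $(0,T')$, $T'>\tau$, whose trace is in $\cS$, is itself in $\cS$.
\end{itemize}
So it suffices to prove that $\alpha\in\cS$ when $\Omega_s$ is not a ball.

In the notation of Proposition~\ref{p:curv}, $q=-r_t/a_2\in\cS$. By \eqref{e:curv} and Lemma~\ref{l:series}(a), there is a free wave $Z^0$ for $L_0$ with $Z-Z^0\in\cS$ and
\begin{equation}\label{e:z0}
\partial_nZ^0-\alpha(t)G\in\cS\qquad\text{on }(0,T).
\end{equation}
We claim that $Z^0=0$.

Fix $\Phi$ and $\omega$, and let $c=c(Z^0,\Phi,\omega)$. Take $\Psi$ from Lemma~\ref{l:obs} with $\ell=T/2$, and define
\[
m(s)=\langle G,\Psi(s)\rangle,\qquad
\tilde\xi(t)=\int_0^{T/2}m(s)\,\xi(t+s)\,ds,\qquad 0<t<T/2 .
\]
As $m$ is a scalar function, $\tilde\xi$ solves \eqref{e:damped}. By \eqref{e:bio} and \eqref{e:z0}, the function $\int_0^{T/2}m(s)\alpha(t+s)\,ds-ce^{i\omega t}$ is in $\cS$. Therefore
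\begin{equation}\label{e:tilde}
\tilde\xi|_{\Gamma_s}-c\,e^{i\omega t}n\in\cS .
\end{equation}
Thus $\tilde\xi_t-i\omega\tilde\xi$ solves \eqref{e:damped} and has its trace in $\cS$. Since $T/2>\tau$, property $(*)$ shows that it is an element $\sum e^{-\Lambda_kt}\theta_k$ of $\cS$. Integrating in time,
\[
\tilde\xi(t)=e^{i\omega t}W-\sum_{k\in K}\frac{e^{-\Lambda_kt}}{\Lambda_k+i\omega}\,\theta_k,
\qquad W\in C^\infty(\overline\Omega_s).
\]
Insert this expression in \eqref{e:damped} and \eqref{e:tilde}, and use \eqref{e:indep}. We obtain
\[
-L_1W=\omega^2W\ \text{ in }\Omega_s,\qquad
W=c\,n,\quad a_2\,\sigma(W)n=-i\omega W\ \text{ on }\Gamma_s .
\]
Green's formula now gives
\[
b(W,W)-\omega^2|W|^2_{\Omega_s}=-\frac{i\omega}{a_2}\,|c|^2\,|n|^2_{\Gamma_s}.
\]
The left-hand side is real and $\omega\ne0$, so $c=0$. This proves the claim.

By \eqref{e:z0} we have $\alpha G\in\cS$, and \eqref{e:alex} yields $\alpha\in\cS$.
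\end{proof}

\subsection{Proof of Theorem~\ref{t:main} (Main result)}
{\bf i), ii)}
Let $\cN_T$ be the set of the $y_0$ for which $u=0$ on $(0,T)\times\Gamma_s$. It is a closed subspace by \eqref{e:energy}, so it contains $\cM$. By Lemma~\ref{l:ball}, data in $Y_r$ give $u=0$ everywhere. It remains to show that every $y_0\in\cN_T\cap Y_r^\perp$ lies in $\cM$, and is zero if $u=0$ in $(0,T)\times\Omega_f$.

We may assume $y_0\in\cD(\cA^\infty)$. Indeed, let $\chi_\delta$ be a mollifier supported in $(0,\delta)$. The states $\int\chi_\delta(s)e^{s\cA}y_0\,ds$ belong to $\cD(\cA^\infty)$, satisfy the same hypotheses with $T-\delta$ in place of $T$, and tend to $y_0$.

On $(0,T)$ the field $u$ solves the Stokes equations with zero Dirichlet data. Hence
\[
u(t)=\sum_{k\in K}e^{-\Lambda_kt}v_k ,
\]
where $v_k$ is the projection of $u(0)$ on the $k$th eigenspace of \eqref{e:stokes} and $K:=\{k\colon v_k\neq0\}$. With this choice of $K$, elliptic regularity gives $u\in\cS$, and then $\nabla p\in\cS$. Since $\Omega_f$ is connected, $p$ differs from an element of $\cS$ by a function of $t$ alone. Consequently
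\[
\Pi f=\Pi\big(\epsilon(u)\nu-p\nu\big)\in\cS .
\]

Set $\xi=w_t$. On $\Gamma_s$ we have $\xi=a_2f=-a_2\sigma(w)n$. Thus $\xi$ solves \eqref{e:damped} and $\Pi\xi\in\cS$. If $\Omega_s$ is a ball, then $\alpha=0$ by Lemma~\ref{l:ball}. In every case Proposition~\ref{p:key} gives $\xi\in\cS$, so that
\[
y'(t)=(u_t,\xi,\xi_t)(t)=\sum_{k\in K}e^{-\Lambda_kt}x_k,\qquad
y(t)=\sum_{k\in K}e^{-\Lambda_kt}\cA^{-1}x_k
\]
on $(0,T)$. Differentiate the second series and compare coefficients to find $\cA x_k=-\Lambda_kx_k$. The fluid component of $x_k$ is $-\Lambda_kv_k$, so $x_k$ is a resonant mode. Hence $y(t)\in\cM$, and letting $t\to0$ we get $y_0\in\cM$. If $u=0$, then $K=\emptyset$ and $y_0=0$.

\smallskip\noindent
{\bf iii)}
The fluid component $v$ of a resonant mode solves \eqref{e:stokes}. So the eigenvalue is some $-\Lambda_k$, and the mode is $(v,W,-\Lambda_kW)$. Taking $\varphi=0$ in \eqref{e:weak} gives
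\begin{equation}\label{e:steklov}
b(W,\psi)+\Lambda_k^2(W,\psi)_s=\frac{\Lambda_k}{a_2}\langle W,\psi\rangle
\qquad\forall\psi\in H^1(\Omega_s).
\end{equation}
If $W$ were zero, \eqref{e:weak} would show that the extension of $v$ by zero is a Stokes eigenfunction in $\Omega$. It would be analytic and vanish in $\Omega_s$, contrary to $v\ne0$. Thus $\Lambda_k/a_2$ is an eigenvalue of the Steklov problem \eqref{e:steklov}. For each $k$ this problem has a discrete spectrum which does not depend on $a_2$. Hence $\cE$ is at most countable.

By the trace and Korn inequalities there is $a_*=a_*(\Omega_s,\lambda,\mu,a_1)$ such that $|\psi|^2_{\Gamma_s}\le2a_*|\psi|_{\Omega_s}b(\psi,\psi)^{1/2}$ on $H^1(\Omega_s)$. With $\psi=W$ in \eqref{e:steklov},
\[
a_2\big(b(W,W)+\Lambda_k^2|W|^2_{\Omega_s}\big)=\Lambda_k|W|^2_{\Gamma_s}
\le a_*\big(b(W,W)+\Lambda_k^2|W|^2_{\Omega_s}\big).
\]
Therefore $a_2\le a_*$.

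\smallskip\noindent
{\bf iv)}
\emph{Reduction to a scalar problem.}
We look for a torsional mode in domains of revolution about the $x_3$ axis. Let $\Theta(x)=e_3\times x$, and let $\varphi$ be a function of $\varrho=(x_1^2+x_2^2)^{1/2}$ and $x_3$. Then
\[
\dv(\varphi\Theta)=0,\qquad
\Delta(\varphi\Theta)=\Big(\varphi_{\varrho\varrho}+\frac3\varrho\varphi_\varrho+\varphi_{x_3x_3}\Big)\Theta ,
\]
and $\epsilon(\varphi\Theta)n=\frac12(\partial_n\varphi)\Theta$ on any surface of revolution. The operator in parentheses is the Laplacian of $\mathbb R^5=\mathbb R^4\times\mathbb R$ on $O(4)$-invariant functions. We therefore work in $\mathbb R^5$ and restrict to $\mathbb R^2\times\mathbb R$ at the end.

Let $X^j$ be the space of $O(4)$-invariant functions in $C^{j,1/2}(\mathbb S^4)$ with zero mean. For small $\eta,\zeta\in X^2$ put, in polar coordinates with radial variable $R$,
\[
D=\{R<1+\eta\},\qquad D'=\{1+\eta<R<2+\zeta\}.
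\]
Let $\psi>0$ be the first Dirichlet eigenfunction of $-\Delta$ in $D'$, with eigenvalue $2\Lambda$. Let $\varphi>0$ be the first eigenfunction, with eigenvalue $\gamma>0$, of
\[
\mu\Delta\varphi=(\Lambda^2+a_1)\varphi\ \text{ in }D,\qquad
\partial_n\varphi=\gamma\varphi\ \text{ on }\partial D .
\]
Both eigenvalues are simple, so both functions are invariant. On $\partial D$, Hopf's lemma gives $\partial_n\psi>0$ and $\varphi>0$.

Suppose that $\partial_n\psi/\varphi$ is constant on $\partial D$. Normalize $\psi$ so that $\frac12\partial_n\psi=\mu\,\partial_n\varphi$ there, and take $a_2=\Lambda/(\mu\gamma)$. Then
\[
u=e^{-\Lambda t}\psi\,\Theta,\qquad p=0,\qquad w=e^{-\Lambda t}\varphi\,\Theta
\]
solves \eqref{e:fsi} and gives a resonant mode. We must therefore solve $F(\eta,\zeta)=0$, where $F$ is the zero mean part of $\log(\partial_n\psi/\varphi)|_{\partial D}$, regarded as a function on $\mathbb S^4$.

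\emph{Linearization.}
By Schauder theory and simplicity of the eigenvalues, $F$ is a $C^1$ map from a neighbourhood of $0$ in $X^2\times X^2$ into $X^1$. At the origin $\psi=\psi(R)$ and $\varphi=\varphi(R)$, so $F(0,0)=0$. The eigenvalues are stationary there, because the perturbations have zero mean. The shape derivatives $\dot\psi,\dot\varphi$, normalized to have zero spherical means, thus solve the same equations as $\psi,\varphi$, with
\begin{gather*}
\dot\psi|_{R=1}=-\psi'(1)\eta,\qquad \dot\psi|_{R=2}=-\psi'(2)\zeta,\\
(\partial_R-\gamma)\dot\varphi|_{R=1}=(\gamma\varphi'(1)-\varphi''(1))\,\eta .
\end{gather*}
In terms of these,
\[
F_\eta\,\eta+F_\zeta\,\zeta=
\frac{\partial_R\dot\psi|_{R=1}+\psi''(1)\eta}{\psi'(1)}
-\frac{\dot\varphi|_{R=1}+\varphi'(1)\eta}{\varphi(1)} .
\]
Up to a compact operator, $F_\eta$ is the map $\eta\mapsto-\partial_Rh|_{R=1}$, where $h$ is harmonic in $\{1<R<2\}$ with boundary values $\eta$ and $0$. That map is an isomorphism from $X^2$ onto $X^1$. Hence $F_\eta$ is Fredholm of index zero.

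By separation of variables, $F_\eta$ and $F_\zeta$ act diagonally on expansions in the zonal harmonics $h_l$, $l\ge1$. Moreover $F_\zeta h_l\ne0$. Otherwise the radial factor of $\dot\psi$ would vanish with its derivative at $R=1$, hence identically, whereas $\psi'(2)\ne0$.

\emph{Conclusion.}
Let $X_0$ be the span of $h_2$ and of the finitely many $h_l$ in the kernel of $F_\eta$. Let $X^j_\perp$ be its $L^2$-orthogonal complement in $X^j$. Then $F_\eta\colon X^2_\perp\to X^1_\perp$ and $F_\zeta\colon X_0\to X_0$ are isomorphisms. For small $s$, the implicit function theorem provides $\eta_s\in X^2_\perp$ and $\zeta_s\in X_0$, both $O(s)$, with
\[
F(sh_2+\eta_s,\zeta_s)=0 .
\]
For small $s\ne0$ the surface $\partial D$ is not a sphere. Indeed, the $h_2$ component of a sphere at distance $O(s)$ from $\mathbb S^4$ is $O(s^2)$.

The outer boundary is smooth because $\zeta_s\in X_0$. As for the inner one, suppose $\partial D\in C^{j,1/2}$ with $j\ge2$. Then $\varphi\in C^{j,1/2}(\overline D)$, while $\psi=0$ and $|\nabla\psi|=\text{const}\cdot\varphi>0$ on $\partial D$. The partial hodograph transform \cite{kn} turns this into an elliptic problem on a flat boundary, with an oblique condition of class $C^{j,1/2}$. Schauder estimates give $\partial D\in C^{j+1,1/2}$. By induction $\partial D$ is $C^\infty$.
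\qed

\subsection{Proof of Theorem~\ref{t:quant}}
We now use exponential stability \cite[Theorem~1.2]{at-damped}, as recorded in \cite[Proposition~2.2]{bucci}: for some $\delta>0$,
\begin{equation}\label{e:stable}
\|e^{t\cA}\|\le Ce^{-3\delta t},\qquad t\ge0 .
\end{equation}
It is stated there for $a_1=a_2=1$. A parabolic rescaling normalizes $a_2$. A change of $a_1$ is a compact perturbation, which preserves the essential growth bound, and it creates no imaginary eigenvalue. Indeed, by \eqref{e:energy} the corresponding eigenvector would have $u=0$ and zero elastic Cauchy data.

By \eqref{e:reg} and \eqref{e:stable}, solutions with data in $\cD(\cA^\infty)$ decay like $e^{-3\delta t}$ together with all their derivatives. We abbreviate $H^j(0,\infty;H^k(\Omega_f))$ to $H^jH^k$.

\smallskip\noindent
{\bf 1.} We first prove that, for some integer $k\ge1$,
\begin{equation}\label{e:step1}
\|y_0\|\le C\,\|e^{\delta t}u\|_{H^kH^k}\qquad\forall y_0\in\cD(\cA^\infty).
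\end{equation}
Call a function of $t$ \emph{dominated} if it is bounded by $Ce^{-\delta t}\|e^{\delta t}u\|_{H^kH^k}$, for some $C$ and $k$ independent of $y_0$. By Sobolev embedding, the sup norm of every derivative of $u$ is dominated. The same then holds for $\nabla p$ and for $\Pi f$.

Apply Proposition~\ref{p:curv} to $\xi=w_t$. By \eqref{e:flux}, $r=u+a_2\Pi f$ and $q=-\Pi f_t$. Hence $Z|_{\Gamma_s}$ and $\partial_nZ-\alpha G$ are dominated, with all their derivatives. So is the harmonic extension $Z^1$ of $Z|_{\Gamma_s}$. The difference $Z^0=Z-Z^1$ vanishes on $\Gamma_s$ and solves
\[
Z^0_{tt}-L_0Z^0=h,\qquad h:=-Z^1_{tt}-a_1Z^1 .
\]
The energy of $Z^0_t$ tends to zero as $t\to\infty$. The energy inequality, integrated backward from infinity, therefore gives
\[
|Z^0_{tt}(t)|_{\Omega_s}\le\int_t^\infty|h_t(s)|_{\Omega_s}\,ds .
\]
Thus $|L_0Z^0|_{\Omega_s}$ is dominated. By elliptic regularity so is $|\partial_nZ^0|_{\Gamma_s}$, and therefore $|\alpha G|_{\Gamma_s}$. By \eqref{e:alex}, $\alpha$ is dominated. Since $a_2f=\alpha n+r-u$, so is $|f|_{\Gamma_s}$. Letting $t\to\infty$ in \eqref{e:energy} proves \eqref{e:step1}.

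\smallskip\noindent
{\bf 2.} We remove the weight and the space derivatives. Let $x\in\cD(\cA^\infty)$, and let $U$ be the fluid component of $e^{t\cA}x$. From \eqref{e:step1} with $y_0=\cA^{2k}x$ we get
\[
\|\cA^{2k}x\|\le C\|e^{\delta t}U\|_{H^{3k}H^k}.
\]
Recall that $[H^{6k}L^2,L^2H^{2k}]_{1/2}=H^{3k}H^k$. Apply the three lines theorem to $\theta\mapsto e^{\theta^2}e^{2\delta\theta t}U$ on the strip $0\le\operatorname{Re}\theta\le1$; the factor $e^{\theta^2}$ absorbs the polynomial growth in $\operatorname{Im}\theta$. This gives
\[
\|e^{\delta t}U\|^2_{H^{3k}H^k}\le C\,\|e^{2\delta t}U\|_{L^2H^{2k}}\,\|U\|_{H^{6k}L^2}.
\]
By \eqref{e:reg} and \eqref{e:stable}, the first norm on the right is at most $C\|\cA^{2k}x\|$. Consequently
\[
\|\cA^{2k}x\|\le C\|U\|_{H^{6k}L^2}\le C\big(\|\partial_t^{6k}U\|_{L^2L^2}+\|x\|\big).
\]
Take $x=\cA^{-6k}y_0$ and $N=4k$. By density,
\begin{equation}\label{e:step2}
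\|\cA^{-N}y_0\|\le C\big(\|u\|_{L^2L^2}+\|\cA^{-6k}y_0\|\big)\qquad\forall y_0\in Y .
\end{equation}

\smallskip\noindent
{\bf 3.} If \eqref{e:quant} failed, there would be data $y_j$ with $\|\cA^{-N}y_j\|=1$ and $u_j\to0$ in $L^2L^2$. Since $\cA^{-1}$ is compact, a subsequence of $\cA^{-6k}y_j$ converges to some $x$, and $x\ne0$ by \eqref{e:step2}. The fluid component $U$ of $e^{t\cA}x$ lies in $L^2L^2$ and satisfies $\partial_t^{6k}U=0$ in the sense of distributions. So $U=0$. Theorem~\ref{t:main}\,i) then gives $x=0$, a contradiction.
\qed

\section{Application to boundary control}\label{s:control}

\subsection{The broader context}
Upper bounds on the fluid trace, such as those in \cite{bucci,bl}, give a meaning to the Riccati equation. They leave open which states the control can approach, and whether a cost that measures only part of the state detects every nonzero initial datum. Both are uniqueness questions for the free system.

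Let $\mathcal R_T$ be the set of the states $y(T)$ reached from $y_0=0$ with controls $g\in L^2(0,T;L^2(\Gamma_s))$. The system is \emph{approximately controllable} in time $T$ if $\mathcal R_T$ is dense in $Y$. Let $P$ be the optimal cost operator when only the fluid is observed:
\[
(Py_0,y_0)_Y=\inf_g\int_0^\infty\big(|u(t)|^2_{\Omega_f}+|g(t)|^2_{\Gamma_s}\big)\,dt .
\]

\subsection{Controllability and optimal cost for the damped FSI}

\begin{corollary}
(a) For $T>2\tau$, the orthogonal complement of $\mathcal R_T$ is $Y_r+J\cM$. Thus \eqref{e:fsi} is approximately controllable in time $T$ if and only if $\Omega_s$ is not a ball and $a_2\notin\cE$. The latter condition holds for every container $\Omega$ when $a_2>a_*$.

\noindent
(b) The kernel of $P$ is $Y_r$. If $\Omega_s$ is not a ball, there is $c>0$ such that $(Py_0,y_0)_Y\ge c\,\|\cA^{-N}y_0\|^2$ for all $y_0\in Y$.
\end{corollary}

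\begin{proof}
(a) Given $x\in Y$, let $u^*$ be the fluid component of $e^{t\cA}Jx$. By \eqref{e:adjoint} it is also the fluid component of $e^{t\cA^*}x$. Hence, for $y_0=0$,
\[
(y(T),x)_Y=\int_0^T\langle g(t),u^*(T-t)\rangle\,dt .
\]
So $x\perp\mathcal R_T$ if and only if $Jx\in\cN_T$. Since $JY_r=Y_r$, the claims follow from Theorem~\ref{t:main}\,ii) and iii).

(b) Let $u^0$ be the fluid velocity for $g=0$. By \eqref{e:energy}, the norm of $u-u^0$ in $L^2L^2$ is at most a constant times the $L^2$ norm of $g$. Therefore
\[
c\,\|u^0\|^2_{L^2L^2}\le(Py_0,y_0)_Y\le\|u^0\|^2_{L^2L^2}.
\]
Theorem~\ref{t:main}\,i) and Theorem~\ref{t:quant} complete the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ab} P.~Acquistapace, F.~Bucci, Uniqueness for Riccati equations with unbounded operator coefficients, arXiv:2012.05670.

\bibitem{abl} P.~Acquistapace, F.~Bucci, I.~Lasiecka, A theory of the infinite horizon LQ-problem for composite systems of PDEs with boundary control, \emph{SIAM J. Math. Anal.} 45 (2013), 1825--1870.

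\bibitem{alex} A.D.~Alexandrov, A characteristic property of spheres, \emph{Ann. Mat. Pura Appl.} 58 (1962), 303--315.

\bibitem{at-wp} G.~Avalos, R.~Triggiani, Semigroup well-posedness in the energy space of a parabolic-hyperbolic coupled Stokes-Lam\'e PDE system of fluid-structure interaction, \emph{Discrete Contin. Dyn. Syst. Ser. S} 2 (2009), 417--447.

\bibitem{at-damped} G.~Avalos, R.~Triggiani, Boundary feedback stabilization of a coupled parabolic-hyperbolic Stokes-Lam\'e PDE system, \emph{J. Evol. Equ.} 9 (2009), 341--370.

\bibitem{bg} C.A.~Berenstein, R.~Gay, A local version of the two-circles theorem, \emph{Israel J. Math.} 55 (1986), 267--288.

\bibitem{bucci} F.~Bucci, Improved boundary regularity for a Stokes-Lam\'e system, arXiv:2009.04905.

\bibitem{bl} F.~Bucci, I.~Lasiecka, Optimal boundary control with critical penalization for a PDE model of fluid-solid interactions, \emph{Calc. Var. Partial Differential Equations} 37 (2010), 217--235.

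\bibitem{cs} M.J.~Colbrook, G.~Stepaniants, A computer-assisted counterexample to the planar Pompeiu and Schiffer conjectures, preprint, 2026.

\bibitem{disser} K.~Disser, Strong stability and the Schiffer Conjecture for the fluid-elastic semigroup, arXiv:2509.23989.

\bibitem{dl} K.~Disser, M.~Luckas, Long-time behaviour of solutions to a nonlinear system of fluid-structure interaction, arXiv:2209.10982.

\bibitem{guo} J.~Guo, Convex counterexamples to the Schiffer and Pompeiu conjectures in dimensions 2--18, 20, and 21, arXiv:2609.35419.

\bibitem{henry} D.~Henry, \emph{Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations}, Cambridge University Press, 2005.

\bibitem{kn} D.~Kinderlehrer, L.~Nirenberg, Regularity in free boundary problems, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 4 (1977), 373--391.

\bibitem{lions} J.-L.~Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Tome~1, Masson, Paris, 1988.

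\bibitem{lz} J.-L.~Lions, E.~Zuazua, Approximate controllability of a hydro-elastic coupled system, \emph{ESAIM Control Optim. Calc. Var.} 1 (1996), 1--15.

\bibitem{op} A.~Osses, J.-P.~Puel, Approximate controllability for a linear model of fluid structure interaction, \emph{ESAIM Control Optim. Calc. Var.} 4 (1999), 497--513.

\end{thebibliography}

\end{document}
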